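# Online traveling salesman problem with time cost: a short proof of the tight deterministic bound on the truncated line segment

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online traveling salesman problem (OL-TSP) with per-unit-time cost, a server pays its makespan plus $B\ge1$ times the total waiting time of the requests. Wu, He and Yu study this problem on the segment $[-L,L]$, with requests at integer nodes and at most one request per node awaiting the online server. After long case analyses, they state a lower bound of $1+0.75LB$ and an upper bound of $1+LB$ for deterministic algorithms. We give a short proof of the stronger lower bound $1+2LB$ in the same model. Thus their lower bound holds, and their upper bound is false as stated. If an additive constant is allowed, every ratio above $1+2LB$ is achievable, and the elevator rule achieves $1+LB$ on inputs whose requests can all be met at their release times. The same lower-bound proof applies to the uniform metric space.

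**Keywords** Online algorithm · Traveling salesman problem · Per-unit-time cost · Competitive ratio

## 1 Introduction

Suppose that a vehicle must answer every call, and that each call accumulates a charge until the vehicle arrives. Wu, He and Yu (2020) propose this as a model of emergency routing. Calls are revealed over time, and the objective is the time of the final return to the depot plus all the charges. Their principal results concern the truncated line segment $[-L,L]$. They are a lower bound of $1+0.75LB$ (their Theorem 3) and a ratio of $1+LB$ for an algorithm called Observe and Move, or OM (their Theorem 4). The arguments classify the turns and meetings of the online and offline servers, and use two lemmas and four appendices. We know of no other proof of the lower bound and of no earlier correction of the upper bound.

Waiting times are known to be difficult in online routing. Krumke et al. (2002) show that the maximum flow time admits no competitive algorithm against an unrestricted adversary. Allulli et al. (2008) study total waiting time with lookahead. Simroth and Souza (2007) study total flow time on a graph with positive service times, and give a lower bound for slow servers that grows with the length of a tour of the graph. Bienkowski et al. (2026) give tight bounds for non-clairvoyant service with delay on equally spaced points of a line, where movement is instantaneous.

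Our adversary combines two familiar ideas. Placing requests where the online algorithm is absent is the standard device for paging (Sleator and Tarjan 1985). Preserving an online backlog with a stream that the offline solution handles promptly is standard in flow-time scheduling (see, e.g., Leonardi and Raz 2007). Here the two fit together because the offline server can simply walk behind the online one.

The contributions are as follows. (1) We prove the deterministic lower bound $1+2LB$ without examining how the online server turns or waits. This contains Theorem 3 of Wu et al. (2) **Their Theorem 4 cannot be proved as stated, because it is false.** We replace it by the upper bound $1+2LB+\varepsilon$, and we recover $1+LB$ for the elevator rule on inputs that can be served without waiting. Both bounds have an additive constant. (3) We give short proofs of their other lower bounds (their Theorems 1, 2 and 5). Their ratio $1+B$ for Greedy on the uniform metric space (their Theorem 6) holds when release times are integers and requests go to distinct vertices other than the origin. It fails if vertices may repeat or if release times may be fractional. No proof below relies on a cited result.

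Section 2 fixes the model. Section 3 treats unrestricted inputs, Sect. 4 the truncated line segment, and Sect. 5 the uniform metric space. Section 6 concludes. The main proof is that of Theorem 2, and it needs only the definitions.

## 2 Preliminaries

A server starts at the origin of a metric space with distance $d$. It has speed at most one and is *non-zealous*: it may stop or turn anywhere. All routes that we construct use only the speeds zero and one.

A request $R_i=(r_i,l_i)$ is revealed at time $r_i$ at the point $l_i$. Its service time $s_i$ is the first time, not before $r_i$, at which the server is at $l_i$. The request is *pending* during $[r_i,s_i)$. The makespan is the first time at which the server is at the origin with all requests served. For a fixed $B\ge1$, the cost is

$$\text{makespan}+B\sum_i(s_i-r_i).$$

The sum is the total waiting time. It equals the integral over time of the number of pending requests.

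A *network* is a finite connected graph with edges of length one, along which the server moves. The origin is a node. Requests may appear at $N\ge2$ designated *request nodes*. There are two cases of interest.

- The *truncated line segment* is $[-L,L]$, for an integer $L\ge3$. Its $N=2L+1$ integer points are the request nodes.
- The *uniform metric space* is the complete graph on the origin and $n$ further vertices.

On a network, an input is *admissible* for an online algorithm if no node ever holds two pending requests during that algorithm's run. This is the restriction that Wu et al. impose on the segment, and their proofs also apply it to the online server.

Write $A(\sigma)$ for the cost of algorithm $A$ on input $\sigma$, and $\mathrm{OPT}(\sigma)$ for the offline optimum. We call $A$ *$c$-competitive* if there is a constant $b$ such that $A(\sigma)\le c\,\mathrm{OPT}(\sigma)+b$ for all finite inputs. On a network, only admissible inputs count. Our lower bounds hold for every $b$, and in particular for $b=0$.

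## 3 Lower bounds for OL-TSP with per-unit-time cost

One argument gives both Theorems 1 and 2 of Wu et al.

**Theorem 1** *On the half line $[0,\infty)$ with unrestricted requests, no deterministic or randomized online algorithm has a constant competitive ratio, even against an oblivious adversary.*

**Proof** Let $X$ be the server's position at time $6$ if nothing has been released. Since $|X|+|X-6|\ge6$, some $p\in\{0,6\}$ satisfies $\mathbb E|X-p|\ge3$. Release the requests $(6+i/k,\ p+i/k)$ for $i=1,\dots,k$. Each waits at least $|X-p|-2$, so the expected online cost is at least $kB$. An offline server that is at $p$ at time $6$ meets every request at its release and is home by time $14$. Let $k\to\infty$. ∎

## 4 OL-TSP with per-unit-time cost on the truncated line segment

### 4.1 A lower bound

The proof uses only that distances between nodes are integers, so we state it for every network.

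**Theorem 2** *On a network with $N\ge2$ request nodes, no deterministic online algorithm is $c$-competitive for any $c<1+(N-1)B$, even on admissible inputs with integer release times. On the truncated line segment this bound is $1+2LB$.*

**Proof** Fix an algorithm $A$. We may assume that it serves all requests of every finite admissible input. The adversary has one rule:

> At each time $t=0,1,2,\dots$, release a request at every request node that holds neither a pending request nor the online server.

This input is admissible. During $[t,t+1)$ the online server visits at most one node, and every other request node holds a pending request throughout that interval. So at least $N-1$ requests are pending at all times. In particular, the input is infinite. For a release time $T$, let $\sigma_T$ consist of the requests released up to time $T$. Until time $T$, the algorithm acts on $\sigma_T$ as it does on the infinite input, and its makespan is at least $T$. Hence

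$$A(\sigma_T)\ge T+(N-1)BT. \tag{1}$$

If a request appears at $v$ at a time $t\ge1$, then the online server was at $v$ during $[t-1,t)$. Otherwise the request that $v$ held at time $t-1$ would still be there. Two requests $(t,v)$ and $(t',v')$ with $1\le t\le t'$ therefore satisfy $d(v,v')<t'-t+1$. Both sides are integers, so

$$d(v,v')\le t'-t. \tag{2}$$

Now define an offline route. Wait until every node that receives only finitely many requests has received them all, and then visit every node. Next, go to a request released late enough to be met at its release time. From then on, meet every request at its release time, as (2) permits. This route serves all requests: the tour clears the nodes with finitely many requests, and every other node is visited at arbitrarily late times. Only finitely many requests wait at all, so the total waiting time is a finite number $F$. For every sufficiently large release time $T$, following this route until $T$ and then going home serves $\sigma_T$. If $D$ is the diameter of the network, this gives

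$$\mathrm{OPT}(\sigma_T)\le T+D+BF. \tag{3}$$

Since $D$ and $F$ do not depend on $T$, the theorem follows from (1) and (3) as $T\to\infty$. ∎

**Corollary 1** *On the truncated line segment, the deterministic lower bound $1+0.75LB$ of Wu et al. holds. No deterministic algorithm, OM included, is $(1+LB)$-competitive.*

Both conclusions survive if requests at the origin are forbidden, since Theorem 2 then gives $1+(2L-1)B$.

**Remark** The offline route above may let several requests accumulate at one node. Forbidding this for the offline server too does not rescue the bound for OM, as the following explicit input shows.

Release $(0,L)$, $(L,-L)$, and $(3L+j,\ L-j)$ for $0\le j<L$. OM goes to $L$, then to $-L$, and then moves right. At time $4L$ it is at the origin with $L$ requests pending. Let $x_t$ be its position at time $t$. For each integer $t$ with $4L\le t<T$, where $T$ is a large integer, release $(t+\frac12,\ x_t)$.

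While requests are pending, OM moves at unit speed and turns only at a node or at a release time. By induction, $x_t$ is a node, and OM is half a unit away from it at time $t+\frac12$. In each unit of time, one request is released at the midpoint and at most one is served at the end. So at least $L$ requests are pending in the first half, and at least $L+1$ in the second. OM pays at least $T+(L+\frac12)B(T-4L)$.

An offline server travels $0\to-L\to L\to0$ and is then at $x_t$ at each time $t+\frac12$. It serves the first request at time $3L$ and all others at their release, so it pays at most $T+L+3LB$. Neither server ever has two pending requests at one node, and the limiting ratio is at least $1+(L+\frac12)B$.

The two servers meet at time $4L$, after which the offline server trails the online one. Lemma 2 of Wu et al. discards such continuations as unprofitable.

### 4.2 Algorithms and their competitive ratios

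#### 4.2.1 A matching upper bound

Fix a closed walk of length $H$ from the origin through all request nodes, and a number $W\ge0$.

*Tour and Pause.* Whenever no round is in progress and a request is pending, start a round. In a round, traverse the walk and pause for time $W$ at one request node.

**Theorem 3** *On a network with $N\ge2$ request nodes, Tour and Pause satisfies*

$$A(\sigma)\le\Bigl(1+(N-1)B+\frac{BH}{H+W}\Bigr)\bigl(\mathrm{OPT}(\sigma)+2(H+W)\bigr)$$

*on every admissible input. Hence, with additive constants allowed, the infimum of the deterministic competitive ratios is exactly $1+(N-1)B$. On the truncated line segment it is $1+2LB$.*

**Proof** The last release time is at most $\mathrm{OPT}(\sigma)$, and at most one round starts after it. So all rounds are over and all requests are served by time $E=\mathrm{OPT}(\sigma)+2(H+W)$. There are at most $E/(H+W)$ rounds, and nothing is pending outside them.

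At most $N$ requests are pending at any time, and at most $N-1$ during a pause. Each round therefore contributes at most $(N-1)(H+W)+H$ to the waiting time. This gives the inequality. For the last two claims, let $W\to\infty$ and apply Theorem 2. ∎

#### 4.2.2 Inputs on which the ratio $1+LB$ holds

Call an input *traceable* if $|l_i-l_j|\le|r_i-r_j|$ for all $i,j$. This holds whenever an offline server can meet every request at its release time.

*Elevator.* Keep going while a request is pending ahead. Otherwise, head for a pending request if there is one. If there is none, head for the origin and rest there.

This is the classical rule from disk scheduling. OM reduces to it if one takes literally the convention of Wu et al. that a single request forms a "released request sequence 1". We make no upper-bound claim for other readings of OM.

**Theorem 4** *On the truncated line segment, Elevator satisfies $A(\sigma)\le(1+LB)(\mathrm{OPT}(\sigma)+2L)$ on every admissible traceable input.*

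**Proof** We show by induction in order of service that $s_j-r_j\le L$ for every $j$. Suppose $s_j>r_j$. Let $\tau<s_j$ be the last time at which the server started from rest or reversed.

If nothing was pending just before $\tau$, then $r_j\ge\tau$. The server was at the origin or heading for it, so it now moves away from the origin. Hence $s_j-\tau\le L$.

Otherwise, the server reversed on serving a request $R_i$ with $r_i<s_i=\tau$. Suppose that $r_j<r_i$. The server never reverses with a pending request ahead, so it moved away from $l_j$ throughout $[r_j,\tau)$. Then $|l_i-l_j|\ge\tau-r_j>r_i-r_j$, contrary to traceability. Thus $r_j\ge r_i$, and $s_j-s_i=|l_j-l_i|\le r_j-r_i$. It follows that $s_j-r_j\le s_i-r_i\le L$.

The requests pending at time $t$ were therefore released in $(t-L,t]$. They occupy distinct nodes at pairwise distances less than $L$, so there are at most $L$ of them. The cost is thus at most $1+LB$ times the makespan. The makespan is at most the last release time plus $2L$, and hence at most $\mathrm{OPT}(\sigma)+2L$. ∎

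By (2), the input of Theorem 2 is traceable apart from the requests released at time $0$. Those few requests are enough to double the coefficient of $B$.

## 5 Uniform metric space

### 5.1 Lower bound on the uniform metric space

Theorems 2 and 3 apply directly.

**Corollary 2** *Consider admissible inputs on the uniform metric space with $n\ge2$, where a vertex may be requested repeatedly. With additive constants allowed, the infimum of the deterministic competitive ratios is $1+nB$ if the origin is a request node, and $1+(n-1)B$ otherwise.*

This contains the lower bound $1+B$ of Wu et al. (their Theorem 5). For $n\ge3$, it also shows that no deterministic algorithm achieves $1+B$ when vertices may repeat.

### 5.2 The greedy algorithm

The calculations of Wu et al. on this space use one request per vertex. Call an input *single-use* if its requests go to distinct vertices other than the origin. *Greedy* serves pending requests one after another, and heads for the origin when none is pending. The order of service does not matter below.

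**Theorem 5** *On the uniform metric space, Greedy satisfies $A(\sigma)\le(1+B)\,\mathrm{OPT}(\sigma)$ on every single-use input with integer release times. On these inputs, no deterministic algorithm achieves a smaller ratio for all $n$ with an additive constant independent of $n$.*

**Proof** Let $r_1\le\dots\le r_k$ be the release times, with $k\ge1$. Let $a_j$ and $b_j$ be the times of the $j$th service by Greedy and by an optimal server, and put $a_0=b_0=0$. Greedy is at a vertex at every integer time, so

$$a_j\le\max(a_{j-1},r_j)+1,\qquad b_j\ge\max(b_{j-1}+1,\ r_j).$$

By induction, $a_j\le b_j+1$. Compared with the optimal server, Greedy thus adds at most $1$ to the makespan and at most $k$ to the waiting time. Since $B\ge1$ and $\mathrm{OPT}(\sigma)\ge k+1$,

$$A(\sigma)\le\mathrm{OPT}(\sigma)+1+kB\le(1+B)\,\mathrm{OPT}(\sigma).$$

For the lower bound, at each time $t=1,\dots,n-2$ request an unused vertex, other than the origin, at distance at least one from the online server. One exists, because at least three are unused and at most two vertices are closer. The online cost is at least $(n-2)(1+B)$, and the optimum is at most $n-1$. Let $n\to\infty$. ∎

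Integer release times are needed for the upper bound. Release $(1,v_1)$ and $(j+\frac12,\ v_j)$ for $2\le j\le n$, where $v_1,\dots,v_n$ are the vertices other than the origin. At time $\frac52$, Greedy is halfway home from $v_1$. Its remaining services occur no earlier than $4,5,\dots,n+2$, so it pays at least $n+3+\frac32(n-1)B$. The optimum is at most $n+\frac32$, and the limiting ratio is at least $1+\frac32B$.

## 6 Conclusion

An adversary can refill each node as the online server leaves it, and then serve the new requests without delay by following that server. This observation replaces the case analysis behind the lower bound of Wu et al. on the truncated line segment, and raises the bound from $1+0.75LB$ to $1+2LB$. The new bound is tight for deterministic algorithms on admissible inputs when an additive constant is allowed. It refutes the stated upper bound $1+LB$, which we recover only for Elevator on traceable inputs. We have not determined the best ratio on the segment without an additive constant, or for randomized algorithms.
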